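# Blind Demixing on Nearly Identical Graphs: When One Edge Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear norm minimization can separate signals diffused on different graphs, but not signals diffused on the same graph. We determine how different the graphs must be. Consider two random inputs on a common set of $S$ nodes, diffused by unknown random filters with $L$ taps, on graphs whose shift operators differ by a matrix of rank $r$. As $S,L\to\infty$, the probability of exact demixing is at most $2\Phi(rL^{3/2}/2S)-1+o(1)$ for every pair of graphs, where $\Phi$ is the normal distribution function. The bound is attained under two deterministic conditions, which we verify for directed tori and dense Erdős–Rényi graphs. On these graphs, changing a single edge suffices when $L\ll S\ll L^{3/2}$. For $R$ signals, the critical rank per graph is of order $\sqrt R\,S/L^{3/2}$.

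## I. Introduction

Many datasets come with several networks on one set of nodes, such as the brain graphs of different individuals or successive snapshots of a social network. These networks tend to share most of their edges. When processes running on them are observed only in aggregate, the few edges that differ must tell the processes apart.

Iglesias Garcia, Segarra and Marques [1] formulated this task as blind demixing of diffused graph signals and proposed a convex relaxation. They analyze two extremes: mutually incoherent components, and a single graph, on which the relaxation cannot separate the components. In between, their experiments show little loss until the graphs share more than 90% of their edges [1, Fig. 1(b)]. This raises a quantitative question: *in how many edges must the graphs differ for convex demixing to succeed?*

**Contributions.** Theorem 1 bounds the success probability for arbitrary graphs. Theorem 2 matches that bound, with the exact constant for two signals and the exact order in $R$ for more. Linear inversion would need a difference of rank at least $S$, whereas the convex program needs only about $S/L^{3/2}$. The deciding quantity is the gap between the correlation of the inputs and the correlation of the filters.

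**Target applications.** The model describes processes that start at the same nodes and spread over slightly different networks, so that the supports give no help in separating them.

**Related work.** Blind deconvolution on one graph is studied in [2], [7], and its robustness to graph errors in [8]. Convex demixing with independent Gaussian encoders was analyzed by Ling and Strohmer [3], and at a near-optimal rate by Jung, Krahmer and Stöger [4]. Other guarantees give each component its own random rotation [5] or modulation [6]. These demixing results, like that of [1], rest on incoherence between the components. To our knowledge, no threshold was known for measurement operators that agree on almost all of their domain. We use the standard dual-certificate criterion [9], [3], with a different construction of the certificate.

**Paper outline.** Sections II and III introduce the model. Section IV states the main results, and Section V applies them to two families of graphs. The longer proofs are in the Appendix.

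*Notation.* The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator (or Euclidean), Frobenius and nuclear norms. The matrix $I_\Omega$ consists of the columns of the identity indexed by $\Omega$, and $\mathcal C$ is a numerical constant. Limits are taken as $S,L\to\infty$ with $R$ fixed. The symbols $o_P$ and $O_P$ denote orders in probability.

## II. Graph Filtering Preliminaries

### A. Shifts and filters

A graph on $N$ nodes is represented by a graph-shift operator (GSO) $\mathbf S\in\mathbb R^{N\times N}$. A filter with taps $h\in\mathbb R^L$ is $\sum_{l=0}^{L-1}[h]_l\pi_l(\mathbf S)$. The polynomials $\pi_l$ are defined by the formal series
$$\mathcal R(q)=(I-q\mathbf S+\chi q^2I)^{-1}=\sum_{l\ge0}\pi_l(\mathbf S)q^l .$$
Taking $\chi=0$ gives the monomials used in [1]. Taking $\chi=1$ gives the Chebyshev polynomials that are orthonormal for the semicircle law on $[-2,2]$.

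### B. Editing a graph

Fix a set $\Omega$ of $S$ seeding nodes. For $Z=[z_0,\dots,z_{L-1}]\in\mathbb R^{S\times L}$, the lifted diffusion operator of $\mathbf S_i$ is
$$\mathcal M_i(Z)=\sum_l\pi_l(\mathbf S_i)I_\Omega z_l .$$
Write $\mathbf S_i=\mathbf S_0+E_i$, where $E_i$ is an *edit* of a parent graph. The resolvent identity $\mathcal R_i=\mathcal R_0+q\mathcal R_0E_i\mathcal R_i$ gives
$$\mathcal M_i(Z)=\mathcal M_0(Z)+\sum_{a=0}^{L-2}\pi_a(\mathbf S_0)E_i\sum_{b\ge0}\pi_b(\mathbf S_i)I_\Omega z_{a+b+1},\tag{1}$$
with $z_l=0$ for $l\ge L$. Hence an edit of rank $r$ changes the lifted operator by rank at most $r(L-1)$.

## III. Blind Demixing with Nearly Identical Graphs

We observe $y=\sum_{i=1}^R\gamma_i\mathcal M_i(x_ih_i^\top)$, with arbitrary amplitudes $\gamma_i>0$. The inputs $x_i\in\mathbb R^S$ and taps $h_i\in\mathbb R^L$ are independent and uniform on their unit spheres, as in the experiments of [1]. The GSOs and the support are known, as in its analysis. The convex program is
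$$\min_{Z_i\in\mathbb R^{S\times L}}\ \sum_i\|Z_i\|_*\quad\text{s. to}\quad y=\sum_i\mathcal M_i(Z_i).\tag{2}$$
Let $p$ be the probability, over the signals, that $(\gamma_ix_ih_i^\top)_i$ is its unique solution. If two graphs coincide, their components can be swapped, so $p=0$.

Set $X=[x_1,\dots,x_R]$, $H=[h_1,\dots,h_R]$ and
$$\Theta=(\theta_{ij})=X^\top X-H^\top H,\qquad \lambda(r)=\frac{rL^{3/2}}{2S}.$$
The diagonal of $\Theta$ is zero. If $L=o(S)$, the variables $\sqrt L\,\theta_{ij}$, $i<j$, converge jointly to independent standard normals. The proofs show that an edit of rank $r$ can offset a discrepancy $\theta_{ij}$ of order $rL/S$, which explains the exponent $3/2$.

## IV. Exact Threshold for Nuclear Norm Minimization

### A. Assumptions and scope

The upper bound needs no assumption on the graphs. The lower bound uses two.

**Assumption 1 (AS1).** Let the columns of $U_i$ be a basis of the range of $E_i$. The columns of the matrices $\mathbf S_0^l[I_\Omega,U_1,\dots,U_R]$, $0\le l<L$, are jointly linearly independent.

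**Assumption 2 (AS2).** Each nonzero edit $E_i$ is *$r$-visible*, for some $r\ge1$. This means that there are a scalar power series $u(q)$ and a matrix $V\in\mathbb R^{N\times r}$, with columns in the range of $E_i^\top$, having the following property. Define
$$u(q)\,I_\Omega^\top\mathcal R_0(q)^\top V=\sum_jG_jq^j,\qquad G=[G_0,\dots,G_{L-2}].$$
Then $\|G\|\le1$, and all but $o(rL)$ eigenvalues of $G^\top G$ are at least a fixed $\kappa>0$.

Under (AS1), diffusions started at the seeds and at the edited nodes cannot cancel one another. This requires $N\ge SL$, and it isolates similarity as the only obstacle to demixing. Under (AS2), the signals arriving at the edited nodes at different times reveal different combinations of the inputs. The series $u$ allows an outlying eigenvalue to be filtered out.

### B. Main theoretical results

**Theorem 1.** *Let the GSOs be arbitrary, and let $r=\operatorname{rank}[\mathbf S_2-\mathbf S_1,\dots,\mathbf S_R-\mathbf S_1]\ge1$.*

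*(a) If $R=2$, then $p\le2\Phi(\lambda(r))-1+o(1)$.*

*(b) For every $R\ge2$, $\;p\le\mathcal C\lambda(r)R^{-3/2}+o(1)$.*

**Theorem 2.** *Assume (AS1) and (AS2).*

*(a) If $R=2$, $E_1=0$ and $E_2\ne0$, then $p\ge2\Phi(\lambda(r))-1-o(1)$.*

*(b) If all $R$ edits are nonzero, then $p\ge1-\mathcal C_\kappa\sqrt R/\lambda(r)-o(1)$, where $\mathcal C_\kappa$ depends only on $\kappa$.*

*Proof:* See Appendices A and B.

Suppose that the $r$-visible edits have rank $r$. For two graphs the bounds coincide:
$$p=2\Phi\!\left(\frac{rL^{3/2}}{2S}\right)-1+o(1).$$
The proofs also show that, up to probability $o(1)$, success is the event
$$|x_1^\top x_2-h_1^\top h_2|<\frac{rL}{2S}.$$
For $R$ graphs, the rank in Theorem 1 is at most $Rr$. The two parts (b) therefore place the transition at $r\asymp\sqrt R\,S/L^{3/2}$.

This threshold belongs to the relaxation, as the next result shows.

**Proposition 1.** *In either case of Theorem 2, and for any value of $\lambda(r)$, the components can be recovered by linear algebra with probability $1-o(1)$.*

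*Proof:* By Lemma 1 in the Appendix, every feasible point of (2) has the same sum $\sum_i\gamma_ix_ih_i^\top$. Its column and row spaces are the ranges of $X$ and $H$. Solve the constraint again among matrices $Z_i=XB_iH^\top$. Lemma 1 fixes $\langle X^\top DH,B_i\rangle$ for all $D\in\mathcal D_i$, and by Lemma 3 the matrices $X^\top DH$ fill $\mathbb R^{R\times R}$. This determines $Z_i$ whenever $E_i\neq0$. In case (a), the sum then determines $Z_1$. ∎

## V. Demixing on Tori and Random Graphs

**Corollary 1.** *Let $\chi=0$ and $1\le k\le S/(L-1)$. Let $\mathbf S_1$ be the adjacency matrix of the directed torus $\mathbb Z_{S+k}\times\mathbb Z_L$, whose arcs point right and up. Mark $k$ nodes of row $0$ at cyclic spacings of at least $L$, and let $\Omega$ be the rest of that row. Obtain $\mathbf S_2$ by deleting the horizontal arcs entering the marked nodes. Then*
$$p=2\Phi(kL^{3/2}/2S)-1+o(1).$$

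*Proof:* For $l<L$, the vector $\mathbf S_1^le_{(i,0)}$ equals $e_{(i,l)}$ plus a vector supported on lower rows. This gives (AS1).

Take $u=1$, and let $V$ select the tails of the deleted arcs. A walk shorter than $L$ from row $0$ to row $0$ is horizontal. The columns of $G$ are therefore indicators of distinct seeds, so $G^\top G=I$. The edit has rank $k$ and is $k$-visible. ∎

Marking $Rk$ nodes and deleting a different group of $k$ arcs in each graph gives, in the same way, an instance of Theorem 2(b).

**Corollary 2.** *Let $\chi=1$, $L=o(S)$, $1\le k\le S$ and $N\ge S^{\mathcal C}$, for a sufficiently large $\mathcal C$. Let $A_1$ be the adjacency matrix of an Erdős–Rényi graph with edge probability $1/2$. Obtain $A_2$ by toggling $k$ fixed disjoint pairs of nodes outside $\Omega$, and set $\mathbf S_i=(2A_i+I)/\sqrt N$. Then*
$$p=2\Phi(kL^{3/2}/S)-1+o_P(1).$$

*Proof:* See Appendix C.

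In both families, if $L\ll S\ll L^{3/2}$, changing one edge raises the success probability from $0$ to $1-o(1)$.

## VI. Conclusions

For signals with common seeds, the rank of the difference between the graphs limits convex demixing, and visible edits attain this limit. The results concern noiseless data, a known support and long filters. They do not cover the experiment in [1], which uses three taps and a log-det relaxation. Stability under noise and the regime $N\ll SL$ remain open.

## Appendix

Set $n=L-1$ and $m=rn$. It suffices to argue along subsequences on which $\lambda=\lambda(r)$ converges in $[0,\infty]$. If the limit is finite, then $L=o(S)$, the Gaussian limit of $\sqrt L\,\Theta$ applies, and $m/S=O(L^{-1/2})$.

### A. Proof of Theorem 1

We may assume that $\lambda$ has a finite limit.

#### 1) A necessary condition

If the true signals solve (2), there is a multiplier $\nu$ such that $Y_i=\mathcal M_i^*(\nu)$ satisfies $\|Y_i\|\le1$ and $Y_ih_i=x_i$. For $i\ne j$, let $w_{ij}=(Y_j-Y_i)h_j$. Given scalars $s_{ij}$, let $\xi_{ij}=x_j+s_{ij}x_i$. Then
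$$\|\xi_{ij}-w_{ij}\|=\|Y_i(h_j+s_{ij}h_i)\|\le\|h_j+s_{ij}h_i\|.$$
Squaring and summing, with $w$ and $\xi$ the stacked vectors, gives
$$2\sum_{i\ne j}s_{ij}\theta_{ij}\le2\langle\xi,w\rangle-\|w\|^2.\tag{3}$$

The frames $\tilde X=X(X^\top X)^{-1/2}$ and $\tilde H=H(H^\top H)^{-1/2}$ are uniformly distributed, and $\tilde X,\tilde H,\Theta$ are independent. Define $\tilde w$ and $\tilde\xi$ as above, using these frames. By (1) with parent $\mathbf S_1$, as $\nu$ varies, $\tilde w$ ranges over a subspace of dimension at most $m$. The projection $Q$ onto this subspace depends only on $\tilde H$.

With $\tilde w_{kk}=0$, we have $(Y_j-Y_i)\tilde h_k=\tilde w_{ik}-\tilde w_{jk}$. Hence $w=(\Lambda\otimes I_S)\tilde w$ for a matrix $\Lambda=I+o_P(1)$ of fixed size. Moreover, a vector $v$ having a column of $\tilde X$ in one block and zeros elsewhere satisfies $\mathbb E\|Qv\|^2\le m/S$. Maximizing the right side of (3) over $\tilde w\in\operatorname{range}Q$ therefore gives, uniformly for bounded $s_{ij}$,
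$$2\sum_{i\ne j}s_{ij}\theta_{ij}\le\|Q\tilde\xi\|^2+o_P(m/S).\tag{4}$$
We will use $\mathbb E\,\tilde x_a\tilde x_b^\top=\delta_{ab}I/S$.

#### 2) Two signals

Take $s_{12}=s_{21}=\pm1$, and write $4\tau_\pm=\|Q\tilde\xi\|^2$. The two covariance matrices of $\tilde\xi$ sum to $4I/S$, so $\mathbb E(\tau_++\tau_-)\le m/S$.

By (4), success forces $-\tau_-\le\theta_{12}\le\tau_+$, up to errors $o_P(L^{-1/2})$. Since $\theta_{12}$ is independent of $\tau_\pm$ and $\Phi$ is concave on $[0,\infty)$,
$$p\le\mathbb E\big[\Phi(\sqrt L\tau_+)+\Phi(\sqrt L\tau_-)\big]-1+o(1)\le2\Phi(\lambda)-1+o(1).$$
This proves (a), and also (b) for $R=2$.

#### 3) More signals

Take $s_{ij}=\sqrt{R-1}\operatorname{sign}\theta_{ij}$, and condition on $\tilde H$ and all the $|\theta_{ij}|$. The law of the signs is invariant under $s_{ij}\mapsto\epsilon_i\epsilon_js_{ij}$ for $\epsilon_i=\pm1$. Therefore
$$\mathbb E\,\tilde\xi_{ij}\tilde\xi_{i'j'}^\top=\delta_{jj'}\big(1+(R-1)\delta_{ii'}\big)I/S.$$
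This covariance has norm $2(R-1)/S$, so the conditional mean of $\|Q\tilde\xi\|^2$ is at most $2(R-1)m/S$. Markov's inequality, (4) and the Gaussian limit give
$$p\le\mathbb E\min\Big\{1,\ \frac{2\sqrt R\,\lambda}{\sum_{i<j}|g_{ij}|}\Big\}+o(1),$$
with independent standard normals $g_{ij}$. For $R\ge3$, group these in pairs. Convexity of $1/x$ and finiteness of $\mathbb E(|g|+|g'|)^{-1}$ give $\mathbb E(\sum|g_{ij}|)^{-1}\le\mathcal C/R^2$. This proves (b). ∎

### B. Proof of Theorem 2

#### 1) The null space

Identify a matrix $[d_0,\dots,d_{L-1}]$ with $\sum_ld_lq^l$ modulo $q^L$. For an edit with matrix $G$ as in (AS2), and $\omega=(\omega_0,\dots,\omega_{n-1})\in(\mathbb R^r)^n$, define
$$D(\omega)=q\Big(\sum_jG_jq^j\Big)\omega(q),\qquad\omega(q)=\sum_k\omega_kq^k.$$
Let $\mathcal D_i$ be the space of these matrices for $E_i$, with $\mathcal D_i=\{0\}$ if $E_i=0$.

**Lemma 1.** *If $\sum_i\mathcal M_i(Z_i)=0$, then $\sum_iZ_i=0$ and $Z_i\perp\mathcal D_i$ for every $i$.*

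*Proof:* By (1) and (AS1), $\sum_iZ_i=0$, and $E_i\sum_b\pi_b(\mathbf S_i)I_\Omega z_{i,a+b+1}=0$ for all $i$ and $a$. Thus $Z_i$ is orthogonal to $qI_\Omega^\top\mathcal R_i^\top E_i^\top v(q)$ for every vector series $v$. Since $E_i\mathcal R_0=(I-qE_i\mathcal R_0)E_i\mathcal R_i$, every element of $\mathcal D_i$ has this form. ∎

#### 2) Random Hankel matrices

Let $\mathcal H(h)$ have entries $[h]_{j+k+1}$ for $0\le j,k<n$, where $[h]_l=0$ for $l\ge L$. Then
$$D(\omega)h=G(\mathcal H(h)\otimes I_r)\,\omega.$$
Put $f(q)=\sum_{k<n}[h]_{n-k}q^k$. Up to reversing its rows, $\mathcal H(h)$ is multiplication by $f$ modulo $q^n$. It is thus a submatrix of a circulant with eigenvalues $f(\zeta)$, where $\zeta^{2n}=1$. Limiting spectra of such triangular matrices are studied in [10]. We need control near zero.

**Lemma 2.** *Let $h$ be uniform on the sphere. For each $\epsilon\in(0,1)$ there is $\delta>0$ such that, for all large $L$, the expected number of singular values of $\mathcal H(h)$ below $\delta$ is at most $5\epsilon n$.*

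*Proof:* Let $\varrho=e^{-\beta/n}$ with $\beta\ge1$. The real or the imaginary part of $f(\varrho\zeta)$ is a linear form in $h$ with squared norm at least $\frac12\sum_{k<n}\varrho^{2k}\ge L/(16\beta)$. A coordinate of $\sqrt L\,h$ has density at most $1/2$, and $\mathbb E|f(\zeta)|^2\le1$. Hence each of the events
$$|f(\varrho\zeta)|^2<\epsilon^2/(16\beta),\qquad|f(\zeta)|^2>1/\epsilon$$
has probability at most $\epsilon$.

Consider the complex polynomials $w$ of degree at most $(1-\epsilon)n$ that vanish at $\varrho\zeta$ whenever the first event occurs, and at $\zeta$ whenever the second occurs. They form a subspace of $\mathbb C^n$ with expected codimension at most $5\epsilon n$. For such $w$, Parseval's identity on the two circles gives, in coefficient norms,
$$\frac{\epsilon^2}{16\beta}e^{-2\beta(1-\epsilon)}\|w\|^2\le\|(fw)(\varrho\,\cdot)\|^2\le\|\mathcal H(h)w\|^2+\frac{e^{-2\beta}}{\epsilon}\|w\|^2.$$
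Choose $\beta$ so that $\epsilon^2e^{2\beta\epsilon}/(16\beta)\ge1+1/\epsilon$, and take $\delta=e^{-\beta}$. ∎

#### 3) Prescribing the action on the signals

Fix one nonzero edit and a constant $\eta>0$. Define
$$T_b=G(\mathcal H(h_b)\otimes I_r),\qquad\Sigma=\sum_{b=1}^RT_b^\top T_b,\qquad J=(\Sigma+\eta I)^{-1},$$
$$P_{db}=T_dJT_b^\top,\qquad t=\frac{\mathbb E\operatorname{tr}P_{11}}m=\frac{\mathbb E\operatorname{tr}\Sigma J}{Rm}.$$
The block matrix $P=(P_{db})$ has rank at most $m$ and satisfies $0\preceq P\preceq I$.

By Lemma 2 and (AS2), $T_1^\top T_1$ has on average at most $(5\epsilon+o(1))m$ eigenvalues below $\kappa\delta^2$. The same holds for $\Sigma\succeq T_1^\top T_1$. Consequently $t$ is bounded away from zero, and
$$\liminf Rt\to1\quad\text{as }\eta\to0.\tag{5}$$

If a matrix $B$ depends only on $H$, then given $H$ the form $x_a^\top Bx_{a'}$ has mean $\delta_{aa'}\operatorname{tr}B/S$ and variance at most $2\|B\|_F^2/S^2$. So when $\|B\|_F^2=O(m)$,
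$$x_a^\top Bx_{a'}=\delta_{aa'}\operatorname{tr}B/S+O_P(\sqrt m/S).\tag{6}$$
We apply (6) to the finitely many blocks $P_{db}$ and their pairwise products. By linearity, it then covers combinations whose coefficients depend on $X$.

**Lemma 3.** *We have*
$$\operatorname{tr}P_{db}=\delta_{db}\,mt+o_P(m),\qquad\langle P_{db},P_{db'}\rangle=\delta_{bb'}\,\mathbb E\|P_{db}\|_F^2+o_P(m).\tag{7}$$
*With probability $1-o(1)$, there is a linear map $C\mapsto D[C]$ from $\mathbb R^{R\times R}$ to $\mathcal D$ such that $X^\top D[C]H=C$. Uniformly over $\|C\|\le1$,*
$$D[C]h_d=\frac S{mt}\sum_bP_{db}XCe_b+o_P\big(\sqrt{S/m}\big),\tag{8}$$
$$\|D[C]H\|^2=O_P\big(\tfrac Sm\big),\qquad\|D[C]^\top X\|=O_P(1),\qquad\|D[C]\|^2=O_P\big(\tfrac Sm\log L\big).\tag{9}$$

*Proof:* Stack the $T_b$ into $T$, so that $P=I-\eta(TT^\top+\eta I)^{-1}$. The differential $dP$ has rank at most $2m$, and
$$\|dP\|_F\le\eta^{-1/2}\|dT\|_F\le\sqrt{m/\eta}\,\|dH\|_F.$$
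After division by $m$, the left sides in (7) are therefore $O(1)$-Lipschitz in $H$. By the Poincaré inequality on spheres, their variances are $O(1/L)$. Flipping the sign of $h_b$ shows that the off-diagonal means vanish. This proves (7).

Now take
$$\omega=\frac S{mt}\,J\sum_bT_b^\top XCe_b .$$
Then $D(\omega)h_d$ is the main term of (8). By (6) and (7), its squared norm is $O_P(S/m)$, and the map $C\mapsto X^\top D(\omega)H$ is the identity plus $o_P(1)$. Precomposing with the inverse of this map defines $D[C]$. This proves (8) and the first bound in (9).

For the other two bounds, it suffices to treat $\omega=JT_b^\top x_a$ and then multiply by $S/m$. Note that $\|JT_b^\top\|=O(1)$.

The $l$th entry of $D(\omega)^\top x_{a'}$ is $x_{a'}^\top B_lx_a$, where $B_l=G(\mathcal H(e_l)\otimes I_r)JT_b^\top$. The matrices $\mathcal H(e_l)\otimes I_r$ are mutually orthogonal, with squared Frobenius norms at most $m$. Hence $\|B_l\|_F^2=O(m)$, and Bessel's inequality gives
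$$\sum_l(\operatorname{tr}B_l)^2\le m\|JT_b^\top G\|_F^2=O(m^2).$$
Thus $\mathbb E\|D(\omega)^\top x_{a'}\|^2=O((m^2+Lm)/S^2)=O(m^2/S^2)$, which is the second bound.

Finally, Parseval's identity gives $\|D(\omega)\|^2\le\max_\zeta\|\omega(\zeta)\|^2$. Write $x_a=g/\|g\|$ with $g$ standard Gaussian. Given $H$, each $\|g\|^2\|\omega(\zeta)\|^2$ is a nonnegative Gaussian quadratic form with mean $O(m)$, so it has exponential tails on that scale. A union bound over the $2n$ roots gives $\|D(\omega)\|^2=O_P(m\log L/S)$. ∎

#### 4) Dual certificate

From here on, assume that $\lambda$ is bounded away from zero, since otherwise Theorem 2 is trivial. Then $S/m=O(\sqrt L)$. Also (AS2) forces $m\le(1+o(1))S$, so $\|\Theta\|=O_P(L^{-1/2})$.

We take $D_i=0$ or $D_i=D_i[C_i]$ with $\|C_i\|=O(\|\Theta\|)$. By (9),
$$\|D_i\|=o_P(1),\qquad\|D_i^\top X\|=O_P(L^{-1/2}),\qquad\|D_iH\|=O_P(L^{-1/4}).\tag{10}$$
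Let $A=[D_1h_1,\dots,D_Rh_R]$ and $F_i=D_iH-A$.

**Lemma 4.** *Let $\mu>0$ satisfy $1/\mu=O_P(\sqrt L)$. Outside an event of probability $o(1)$, program (2) succeeds whenever*
$$x_i^\top(D_j-D_i)h_j=\theta_{ij}\quad\text{for all }i\ne j,\tag{11}$$
$$\|Hc\|^2-\|(X+F_i)c\|^2\ge\mu\|c\|^2\quad\text{for all }i\text{ and all }c\in\mathbb R^R\text{ with }c_i=0.\tag{12}$$

*Proof:* Let $B=[D_1^\top x_1,\dots,D_R^\top x_R]$, and let $\Pi$ project onto $(\operatorname{range}H)^\perp$. Set
$$Y=(X-A)(H^\top H)^{-1}H^\top-X(X^\top X)^{-1}B^\top\Pi,\qquad Y_i=Y+D_i.$$
Then $YH=X-A$. Condition (11) says that $X^\top(X-A)=(H-B)^\top H$, which gives $Y^\top X=H-B$. Therefore $Y_ih_i=x_i$ and $Y_i^\top x_i=h_i$.

It follows that the form $\|v\|^2-\|Y_iv\|^2$ is unchanged when a multiple of $h_i$ is added to $v$. So consider $v=Hc+v'$ with $c_i=0$ and $v'=\Pi v'$. We have
$$Y_iH=X+F_i,\qquad Y_i\Pi=\big(D_i-X(X^\top X)^{-1}B^\top\big)\Pi.$$
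By (10), $\|Y_i\Pi\|=o_P(1)$ and $\|(X+F_i)^\top Y_i\Pi\|=o_P(L^{-1/4})$. The form is thus at least
$$\mu\|c\|^2+(1-o_P(1))\|v'\|^2-o_P(L^{-1/4})\|c\|\|v'\|,$$
which is positive definite with probability $1-o(1)$. Hence $\|Y_iv\|<\|v\|$ for all $v\notin\mathbb Rh_i$.

By Lemma 1, every feasible point of (2) satisfies $\sum_i\langle Y_i,Z_i\rangle=\sum_i\gamma_i$. Its cost is therefore at least $\sum_i\gamma_i$, with equality only if each $Z_i$ is a multiple of $x_ih_i^\top$. Since $\sum_iZ_i$ is fixed, the multiples are the $\gamma_i$. ∎

#### 5) Combining the conditions

The bounded density of $\sqrt L\,h_1^\top h_2$ gives $1/\|\Theta\|=O_P(\sqrt L)$.

*Part (a).* Write $\theta=\theta_{12}$, and take
$$D_1=0,\qquad D_2=D[C],\qquad C=\begin{pmatrix}-|\theta|&\theta\\-\theta&|\theta|\end{pmatrix}.$$
Then (11) holds, and (12) reads $2|\theta|-\|D_2h_d\|^2\ge\mu$ for $d=1,2$. Since $P^2\preceq P$, we have $\sum_b\|P_{db}\|_F^2\le\operatorname{tr}P_{dd}$. By (6)–(8),
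$$\|D_2h_d\|^2=\frac{2\theta^2S}{m^2t^2}\Big(\sum_b\|P_{db}\|_F^2+o_P(m)\Big)\le(1+o_P(1))\frac{2\theta^2S}{mt}.$$

Given $\epsilon>0$, use (5) to choose $\eta$ with $2t\ge1-\epsilon$ eventually. Lemma 4, with $\mu=\epsilon|\theta|$, gives success on the event $|\theta|\le(1-\epsilon)^2m/(2S)$, up to probability $o(1)$. If $\lambda\to\infty$, this event has probability tending to one. Otherwise its probability is $2\Phi((1-\epsilon)^2\lambda)-1+o(1)$. Letting $\epsilon\to0$ proves (a).

*Part (b).* Take $\eta=R$. The function $\psi(s)=s/(1+s)$ is concave, and hence so is $\operatorname{tr}\psi$. By Lemma 2 and (AS2),
$$Rt=\tfrac1m\mathbb E\operatorname{tr}\psi(\Sigma/R)\ge\tfrac1m\mathbb E\operatorname{tr}\psi(T_1^\top T_1)\ge1/\mathcal C_\kappa.$$
Hölder's inequality for Schatten norms, the circulant embedding and $\mathbb E|f(\zeta)|^4\le3$ give
$$\mathbb E\|P_{db}\|_F^2\le R^{-2}\,\mathbb E\operatorname{tr}(T_1^\top T_1)^2\le6m/R^2.$$
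By (7), $\|P_{db}\|_F^2\le\mathcal C_\kappa mt^2$ with probability $1-o(1)$.

Let $K=\Theta+\|\Theta\|I$ and $D_i=D_i[Ke_ie_i^\top]$. Then (11) holds and $X^\top A=K$. If $c_i=0$, then $X^\top D_iHc=0$, so the left side of (12) equals
$$c^\top(2K-\Theta)c-\|F_ic\|^2\ge\|\Theta\|\,\|c\|^2-\|F_ic\|^2.$$

Write $P^{(i)}$ and $t_i$ for the quantities of the $i$th edit. For unit $c$, up to errors $o_P(\|K\|^2S/m)$, equations (6)–(8) give
$$\|D_iHc\|^2=\frac{S\|Ke_i\|^2}{m^2t_i^2}\sum_dc_d^2\|P^{(i)}_{di}\|_F^2,$$
$$\|Ac\|^2=\frac S{m^2}\sum_a\Big\|\sum_jK_{aj}\frac{c_j}{t_j}P^{(j)}_{jj}\Big\|_F^2\le\frac{S\|K\|^2}{m^2}\sum_j\frac{c_j^2}{t_j^2}\|P_{jj}^{(j)}\|_F^2.$$
Hence $\|F_i\|^2\le\mathcal C_\kappa\|\Theta\|^2S/m$ with probability $1-o(1)$.

Lemma 4, with $\mu=\|\Theta\|/2$, now gives success when $\|\Theta\|\le m/(2\mathcal C_\kappa S)$. This event has probability tending to one if $\lambda\to\infty$. Otherwise, the Gaussian limit of $\sqrt L\,\Theta$ has expected norm at most $\mathcal C\sqrt R$, and Markov's inequality proves (b). ∎

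### C. Proof of Corollary 2

Take $\mathbf S_0=\mathbf S_1$. The edit has rank $2k$, and its row and column spaces are spanned by the indicators of the edited nodes. Theorem 1 gives the upper bound, so it remains to check the two assumptions.

#### 1) Verification of (AS1)

Let $\ell=S+2k$. List the vectors $A_1^le_v$, for $v$ a seed or an edited node, as $w_1,\dots,w_{\ell L}$ with $w_{j+\ell}=A_1w_j$. Modulo 2, $A_1$ is a uniform alternating matrix, and this law is invariant under congruence.

Reveal the products one at a time. While the revealed vectors are independent, $A_1w_j$ is uniform on a coset of $\{w_1,\dots,w_j\}^\perp$. It lies in their span with probability at most $2^{2\ell L-N}$. A union bound gives independence modulo 2, and hence over $\mathbb R$, with probability $1-o(1)$. Passing from $A_1$ to $\mathbf S_0$ preserves this independence.

#### 2) Verification of (AS2)

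Let $\bar e$ be the constant unit vector, and write $\mathbf S_0=W+\sqrt N\bar e\bar e^\top$. The matrix $W$ has zero diagonal and independent entries $\pm N^{-1/2}$ above it. Let $W'$ be its principal submatrix outside $\Omega$.

We use the following case of [11, Theorem 2.12, Remark 2.6 and (2.33)]. Let $\hat W$ be $W$ with independent signs $\pm N^{-1/2}$ on the diagonal, and let $a,b$ be deterministic unit vectors. With probability at least $1-N^{-10}$, we have $\|\hat W\|\le2+N^{-1/2}$ and
$$|a^\top(\hat W-z)^{-1}b-m_{\rm sc}(z)\,a^\top b|\le N^{-0.32}\quad\text{for }|z|\le3,\ |\operatorname{Im}z|\ge N^{-1/3}.$$
Here $m_{\rm sc}$ is the Stieltjes transform of the semicircle law.

For $|q|=1-1/S$, the point $z=q+1/q$ is at distance at least $S^{-2}$ from $[-2,2]$, and $m_{\rm sc}(z)=-q$. Moving $z$ by $N^{-1/3}$, erasing the diagonal, or rescaling by $\sqrt{1-S/N}$ each costs $O(S^4N^{-1/3})$. Cauchy's formula for $\mathcal R_W=q^{-1}(z-W)^{-1}$ then gives
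$$|a^\top\pi_j(W)b-\delta_{j0}\,a^\top b|\le N^{-0.3}\qquad(j\le2L),\tag{13}$$
and likewise for $W'$.

Choose a set $\mathcal T$ of $r=\min\{2k,\lceil S/L^{5/4}\rceil\}$ edited nodes, so that $m=o(S)$. Put
$$u=N^{-1/2}-q\,\bar e^\top\mathcal R_W\bar e,\qquad\Xi=\sqrt N\,W_{\Omega,\Omega^c}.$$
The Sherman–Morrison and block-inverse formulas give
$$\sqrt N\,u\,(\mathcal R_0)_{\Omega\mathcal T}=q\,u\,(\mathcal R_W)_{\Omega\Omega}\,\Xi\,\mathcal R_{W'}I_{\mathcal T}+q\sqrt N\,(\mathcal R_W\bar e)_\Omega(\mathcal R_W\bar e)_{\mathcal T}^\top.\tag{14}$$

Let $F=[\pi_j(W')I_{\mathcal T}]_{j<L}$. The identity $\pi_i\pi_j=\sum_{s=0}^{\min(i,j)}\pi_{i+j-2s}$ and (13) give $\|F^\top F-I\|=o(1)$. The sign matrix $\Xi$ is independent of $F$, so given $F$ the rows of $\Xi F$ are independent and uniformly subgaussian. Their sample covariance is within $O_P(\sqrt{m/S})$ of $F^\top F$ in norm [12, Theorem 5.39 and Remark 5.40]. Hence all singular values of $\Xi F/\sqrt S$ tend to one.

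By (13), the right side of (14) equals $-q^2\,\Xi\,\mathcal R_{W'}I_{\mathcal T}$ modulo $q^L$, up to entrywise errors $S^{O(1)}N^{-0.1}$. These errors are negligible when $\mathcal C$ is large. Take $V=\frac23\sqrt{N/S}\,I_{\mathcal T}$. With probability $1-o(1)$, we get $\|G\|\le1$, and all but $2r$ eigenvalues of $G^\top G$ exceed $1/3$.

Thus the edit is $r$-visible. Either $r=2k$ or $\lambda(r)\ge L^{1/4}/2\to\infty$, and in both cases Theorem 2(a) gives the claimed lower bound. ∎
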